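# BRANCHING BANDITS IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

We solve the continuous-time bandit problem for arms that give birth to new arms while they are operated. No Markov property is assumed, births may be dense in time, rewards may be singular or paid in lumps, and interruptions may be restricted. A strategy is optimal if and only if every waiting arm has the lowest index on the genealogical path that joins it to an arm in operation. Such a strategy is constructed, and the value is expressed through the lower envelope of the index. For branching Brownian motion the index is found in closed form.

*Key words and phrases.* Branching bandits, Gittins index, optional increasing paths, optimal stopping, random trees.

## 1. Introduction

In the classical bandit problem, effort is divided among a fixed list of projects. In a branching bandit, work on a project may open up further projects, which then compete with their parent. The worth of an arm thus depends on how its descendants will be scheduled. In continuous time there need be no first birth and no last generation from which to start an induction.

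Kaspi and Mandelbaum [12], following [11, 14, 8], proved that index-priority strategies are optimal for finitely many independent arms with arbitrary integrable reward rates. They left open the description of all optimal strategies, which Bank and Küchler [1] supplied. El Karoui and Karatzas [9] weakened independence to the commutation condition (F4); see [18] for discrete time. Bao, Cai and Wu [2] proved optimality of an index strategy when interruptions are restricted and the filtrations are quasi-left-continuous. In these papers the list of arms is fixed, and in continuous time rewards accrue at a rate. Arrivals, branching and tree-like precedence have been treated when decisions are taken at discrete epochs [22, 17, 20, 10, 3, 23]; see the survey in [16], Section 4.5. Preemptive Markovian jobs with Poisson arrivals are treated in [15], under a mean holding cost.

We extend the theorem of [12], together with the converse in [1], to branching arms with general filtrations. As far as we know, no index theorem was available for this model. Even without births, the result admits singular and lump rewards, and it adds a converse to [2] while removing quasi-left-continuity.

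The proof replaces the whole family of a child by one random prize, so that each arm faces a one-parameter stopping problem. Several ingredients are borrowed. The retirement option and differentiation in its level come from [21, 8], and charging an arm its lowest index to date comes from [19]. Bandits that terminate instead of being discounted appear in [6, 16]. Our prizes are versions of the capped, or surrogate, values of [13, 16]; for search on finite trees see [4] and the recursively capped values of [24].

Section 2 states the results, Section 3 studies one arm with prizes, and Section 4 constructs and characterizes index strategies. The proof is completed in Section 5. Section 6 treats the Brownian example.

## 2. Problem formulation and solution

### 2.1. Primitives

As in [12], $P$ denotes both probability and expectation. Let $D$ be a countable set of arms. An arm either is *initial* or has one parent, and it has finitely many ancestors. Write $D_0$ for the initial arms and $D^k$ for the *family* of $k$, consisting of $k$ and its descendants. When $k$ is fixed, $c$ ranges over its children.

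Arm $k$ has a clock that runs only while it is operated, a filtration $\mathscr F^k$ in that clock, and the following data, all relative to $\mathscr F^k$:

- a *lifetime* $\ell^k\in[0,\infty]$, which is a stopping time;
- an adapted *cumulative reward* $R^k$, right-continuous, of locally finite variation and without negative jumps, which starts at $0$ and is constant after $\ell^k$;
- a closed optional set $M^k\subset[0,\ell^k]$, containing $0$ and $\ell^k$, of times at which the arm may be interrupted;
- for each child, a *birth time* $b^c$, which is a stopping time with values in $(M^k\setminus\{0\})\cup\{\infty\}$. If $b^c=\infty$, then $\ell^c=0$.

Put $h^k=0$ for initial arms and $h^c=h^k+b^c$. When $h^k<\infty$, a pair $(k,u)$ with $u$ finite and $0\le u\le\ell^k$ is a *position*, of *height* $h^k+u$. It is a *site* if $u<\ell^k$. Let $\lambda$ be Lebesgue measure on the sites.

The *past* $\pi(k,u)$ of a position consists of the sites $(k,u')$, $u'<u$, together with $\pi(j,b^k)$ if $k$ has a parent $j$. For sites put $\bar\pi(y)=\pi(y)\cup\{y\}$, and write $x\le y$ if $x\in\bar\pi(y)$. The *path* joining incomparable sites $x,y$ is
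$$[x,y]=\bar\pi(x)\,\triangle\,\bar\pi(y).$$

Let $\mathscr H^k=\bigvee_{j\in D^k}\mathscr F^j(\infty)$. Each arm also has a larger filtration $\mathscr G^k\supset\mathscr F^k$. It describes an observer who knows everything except the future of arm $k$ and of its unborn descendants. Our assumptions are as follows.

1. *Regularity.* All filtrations satisfy the usual hypotheses, and $\mathscr F^c(0)\supset\mathscr F^k(b^c)$. Also $\mathscr F^j(\infty)\subset\mathscr G^k(0)$ for $j\notin D^k$, and $A\cap\{b^c\le u\}\in\mathscr G^k(u)$ for $A\in\mathscr H^c$.
2. *Branching property.* If $C$ is a finite, possibly empty, set of children of $k$, and $\xi$ is bounded and $\mathscr F^k(\infty)\vee\bigvee_{c\in C}\mathscr H^c$-measurable, then
$$P[\xi\mid\mathscr G^k(u)]=P[\xi\mid\mathscr F^k(u)]\quad\text{on }\{u<b^c\text{ for all }c\in C\}.$$
3. *Nonexplosion.* Almost surely $\lambda$ has infinite total mass and is finite on sets of bounded height.

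Condition 3 permits dense births of short-lived families.

In the basic example the initial families are independent, each $\mathscr H^c$ is conditionally independent of the arms outside $D^c$ given $\mathscr F^k(b^c)$, and $\mathscr G^k$ is the smallest filtration allowed by condition 1. To verify condition 2, test it against a product of generators of $\mathscr G^k(u)$. Conditional independence replaces each factor from a family already born, and then the factor from outside $D^k$, by an $\mathscr F^k(u)$-measurable one. Right limits then handle the augmentation.

Without births, condition 2 also holds under (F4). One takes for $\mathscr F^k$, respectively $\mathscr G^k$, the multiparameter filtration with the other coordinates at $0$, respectively $\infty$.

### 2.2. Strategies

A *strategy* is a family $T=(T^k)$ of nondecreasing processes, $T^k(t)$ being the clock of arm $k$ at calendar time $t$, such that

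$$0\le T^k(t)\le\ell^k,\qquad \sum_kT^k(t)=t,\tag{1}$$
$$\{T(t)\le s\}\in\mathscr G^k(s_k)\quad\text{whenever }s\in[0,\infty]^D,\ s_k<\infty,\tag{2}$$
$$T^c(t)>0\ \text{ implies }\ T^k(t)\ge b^c,\tag{3}$$
$$t-T^k(t)\text{ is constant on each interval on which }T^k(t)\notin M^k.\tag{4}$$

Initial arms are *born* at time $0$, and $c$ is born when $T^k$ reaches $b^c$. If $k$ has been born and $T^k(t)<\ell^k$, then $x^k(t)=(k,T^k(t))$ is a *current* site. Distinct current sites are incomparable. Every site $(j,u)$ with $u\ge T^j(t)$ is $\ge$ some current site.

For a discount rate $\beta>0$, put
$$v(T)=P\sum_k\int_0^\infty e^{-\beta t}\,dR^k[T^k(t)],\qquad V=\sup_Tv(T).\tag{5}$$

A *subforest* is a finite set $E\subset D$ containing the parents of its members. An *idle arm* is an initial, childless arm with $\ell=\infty$, $M=[0,\infty]$, $R=0$, trivial $\mathscr F$ and full information $\mathscr G$. Let
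$$\varepsilon(E)=\sup_TP\sum_{k\notin E}\int_0^\infty e^{-\beta t}\,\big|dR^k[T^k(t)]\big|,$$
where $T$ runs over the strategies of the bandit with an idle arm added. The last assumption is:

4. *Integrability.* $P\int_0^\infty e^{-\beta(h^k+u)}|dR^k(u)|<\infty$ for each $k$, and $\inf_E\varepsilon(E)=0$.

It implies $\varepsilon(\varnothing)<\infty$. Its second part is void for finite $D$. Given condition 3, both parts hold for uniformly bounded reward rates. The model of [12] is the case of finite $D=D_0$, independent arms, $M^k=[0,\infty]$ and $dR^k=Z^k\,du$.

### 2.3. Solution

Given processes $\Gamma^k$, write $\Gamma(k,u)=\Gamma^k(u)$. For a position $z$ and a site $x$ put
$$g(z,x)=\inf_{w\in\bar\pi(x)\setminus\pi(z)}\Gamma(w),\qquad \underline\Gamma(x)=\inf_{w\in\bar\pi(x)}\Gamma(w).\tag{6}$$
Enlarge the probability space by independent exponential variables $\theta^k$ of rate $\beta$, on which strategies do not depend. If $\theta^k<\ell^k$, call the site $(k,\theta^k)$ a *mark*. The *prize* of arm $k$ is
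$$X^k=\sup\{g((k,0),m):\ m\text{ a mark on an arm of }D^k\},\qquad\sup\varnothing=-\infty.\tag{7}$$

Let $\tilde{\mathscr G}^k$ be the usual augmentation of $\mathscr G^k$ after revealing $\theta^j$ at time $0$ for $j\notin D^k$, and at time $b^c$ for $j\in D^c$. Let $\mathscr M^k$ be its stopping times with values in $M^k$. For $\tau\le S$ in $\mathscr M^k$, set $B^k(\tau,S]=\sup\{X^c:\tau<b^c\le S\}$ and
$$\begin{aligned}N^k_\gamma(\tau,S)&=\int_{(\tau,S]}e^{-\beta u}\,(dR^k(u)-\gamma\,du)+\beta^{-1}e^{-\beta S}\big(B^k(\tau,S]-\gamma\big)^+,\\ W^k_\gamma(\tau)&=\operatorname*{ess\,sup}_{S\ge\tau}P\big[N^k_\gamma(\tau,S)\mid\tilde{\mathscr G}^k(\tau)\big].\end{aligned}\tag{8}$$
Throughout, $0\cdot(\pm\infty)=0$. The *index* $\Gamma^k$ is the $\mathscr F^k$-optional process that equals $+\infty$ off $M^k$ and satisfies
$$\{\Gamma^k(\tau)\le\gamma\}=\{W^k_\gamma(\tau)=0\}\quad\text{a.s.},\qquad\tau\in\mathscr M^k,\ \gamma\in\mathbb R.\tag{9}$$
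In particular $\Gamma^k(\ell^k)=-\infty$.

For finite $D$, (7)–(9) define the indices recursively, starting from the childless arms. In general $\Gamma^k$ is defined as the increasing limit of the indices of subforests, and we shall prove that (7)–(9) still hold. The index of $k$ is computed from its own family only. For the arms of [12] it is the Gittins index, formula (30) there.

Call $T$ an *index strategy* if almost surely, for every $k$ and $dT^k$-almost every $t$,
$$\Gamma(y)=\min_{w\in[x^k(t),\,y]}\Gamma(w)\quad\text{for every current site }y\ne x^k(t).\tag{10}$$
Without births this says that, while $k$ is operated, each other unfinished arm $j$ has $\Gamma^j=\underline\Gamma^j\le\underline\Gamma^k$ at the current clock readings.

To single out one strategy, number the arms. Write $x\prec y$ if $x<y$, or if $x,y$ are incomparable and $g(y,x)>g(x,y)$. If they are incomparable and $g(y,x)=g(x,y)$, put $x\prec y$ when the branch $\bar\pi(x)\setminus\bar\pi(y)$ begins on an arm with a smaller number than the branch $\bar\pi(y)\setminus\bar\pi(x)$. The *index-priority strategy* is
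$$\hat T^k(t)=\lambda\{(k,u):\eta(k,u)\le t\},\qquad\text{where }\eta(x)=\lambda\{y:y\prec x\}.\tag{11}$$

**THEOREM 1.** *Assume conditions 1–4. Formula (11) defines an index strategy. A strategy is optimal if and only if it is an index strategy. For every index strategy,*
$$V=P\int_0^\infty e^{-\beta t}\sup_{y\text{ current at }t}\underline\Gamma(y)\,dt=P\int_0^\infty e^{-\beta t}\,\Gamma^*(t)\,dt,\tag{12}$$
*where $\Gamma^*(t)=\inf\{\gamma:\lambda\{\underline\Gamma>\gamma\}\le t\}$.*

**REMARK.** Restrictions of the kind we impose are needed for existence. Place beside an idle arm one of lifetime $1$ that pays at rate $1$ and charges a lump at its end. No strategy is optimal. Nor is one optimal when the only initial arm pays nothing and bears, at the times $1/n$, children that pay at rate $1$ forever.

### 2.4. Reduction to deteriorating bandits

The envelope $\underline\Gamma$ decreases along every line of descent. Used as a reward rate, it gives a deteriorating bandit with the same value.

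**THEOREM 2.** *Under conditions 1–4, every strategy satisfies*
$$v(T)\le P\sum_k\int_0^\infty e^{-\beta t}\,\underline\Gamma(x^k(t))\,dT^k(t)\le V.\tag{13}$$
*Both inequalities are equalities if and only if $T$ is an index strategy.*

### 2.5. An example

Let each arm be a Brownian motion $\xi^k$ with variance parameter $\sigma^2$ and $M^k=[0,\infty]$. It pays at rate $f(\xi^k)$, where $f$ is bounded, continuous and strictly increasing. At the epochs of an independent Poisson process of rate $\nu$, it bears independent copies of itself, started at its present state. There are finitely many initial arms, and each initial family may have its own $(\sigma,\nu,f)$. We show in Section 6 that $\Gamma^k=\phi(\xi^k)$, where
$$\phi(x)=\int_0^\infty e^{-y}f(x+\alpha y)\,dy,\qquad\alpha=\sqrt{\frac{\sigma^2}{2\beta}\Big(1+\frac{\nu}{3\beta}\Big)}.\tag{14}$$
For $\nu=0$ this is the index of Karatzas [11]. Branching acts on it exactly as multiplication of the variance by $1+\nu/(3\beta)$.

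## 3. The index process

By a change of time unit, we take $\beta=1$ in Sections 3–5.

### 3.1. One arm with prizes

Fix an arm $k$ and drop its superscript. In this section we work on $\{h<\infty\}$, under the probability proportional to $e^{-h}P$, still denoted by $P$. Since $h$ is $\mathscr F(0)$-measurable, conditional expectations are unchanged. Write $\mathscr G$ for $\tilde{\mathscr G}^k$ and $P_\tau$ for $P[\,\cdot\mid\mathscr G(\tau)]$.

Enlarge each $\mathscr H^c$ by the $\theta^j$, $j\in D^c$. Condition 2 remains true: in test functions of product form, the $\theta$'s already revealed and those of unborn families are distinct and integrate out. The variable $\theta=\theta^k$ is independent of $\mathscr G(\infty)$.

For now, the prizes $X^c$ are arbitrary $\mathscr H^c$-measurable variables, equal to $-\infty$ when $D^c$ carries no mark, and subject to

**(U)** *The variables $e^{-S}B(0,S]^+$, $S\in\mathscr M$, are uniformly integrable, and $e^{-u}B(0,u]^+\to0$ a.s. as $u\to\infty$.*

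Only finitely many prizes other than $-\infty$ arrive by any time $u$. Indeed, by condition 3 only finitely many families born by time $u$ reach height $h+u+1$. The others have finite total length, hence finitely many marks by the Borel–Cantelli lemma.

A *level at $\tau$* is a real $\mathscr G(\tau)$-measurable variable $\gamma$. Definition (8) extends to levels, which we may take bounded in proofs, by localization. The variables $N_\gamma(\tau,S)$ are then uniformly integrable. The path $N_\gamma(\tau,\cdot)$ is right-continuous, has no negative jumps and is continuous at $\infty$. For $\gamma\le\gamma'$ and $\tau\le\rho\le S$,
$$(\gamma'-\gamma)(e^{-\tau}-e^{-S})\le N_\gamma(\tau,S)-N_{\gamma'}(\tau,S)\le\gamma'-\gamma,\tag{15}$$
$$N_\gamma(\tau,S)=N_\gamma(\tau,\rho)+N_{\gamma\vee B(\tau,\rho]}(\rho,S).\tag{16}$$
By (15), $W_\gamma(\tau)=\sup_{q>\gamma}W_q(\tau)$, with $q$ rational. The conditional expectations in (8) are directed upward, so their essential supremum commutes with conditioning.

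We use the optional section theorem [5] and the following facts ([5], Volume B, Appendix I; [7], Chapter II). An optional process $\Phi$ of class (D) on $[0,\infty]$ has an optional Snell envelope $Z\ge\Phi$, with $Z(\tau)=\operatorname{ess\,sup}_{S\ge\tau}P_\tau\Phi(S)$ at all stopping times. It is a uniformly integrable martingale minus an increasing process, and $Z(u)=\Phi(u)\vee Z(u+)$ for all finite $u$.

**LEMMA 3.** *For each real $\gamma$ there is an $\mathscr F$-optional process that agrees with $W_\gamma(\tau)$ at every $\tau\in\mathscr M$.*

PROOF. Suppose first that there are $n$ children. Let $\rho_1\le\dots\le\rho_n$ be the ordered values of $b^c\wedge\ell$, and put $\rho_0=0$, $\rho_{n+1}=\ell$. From $\ell$ on, take the process $0$. Assume that the processes have been constructed, for all $\gamma$, from $\rho=\rho_{i+1}$ on. Let $\bar X$ be the largest prize arriving at $\rho$, and put
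$$H=e^{-\rho}(\bar X-\gamma)^++\sup_{q>\gamma\vee\bar X}W_q(\rho).$$
By (16), on $\{\rho_i\le\tau<\rho\}$,
$$W_\gamma(\tau)=\operatorname*{ess\,sup}_{S\in\mathscr M,\ \tau\le S\le\rho}P_\tau\Big[\int_{(\tau,S]}e^{-u}(dR-\gamma\,du)+H1_{\{S=\rho\}}\Big].$$

Let $\bar H=P[H\mid\mathscr F(\rho)]$. Partition according to the set of children born at $\rho$ and apply condition 2 to get
$$P[(H-\bar H)1_{\{u<\rho\}}\mid\mathscr G(u)]=P[(H-\bar H)1_{\{u<\rho\}}\mid\mathscr F(u)]=0.$$
So $H-\bar H$ integrates to zero over every set of $\mathscr G(\rho-)$ contained in $\{\rho>0\}$. These sets include $A\cap\{\tau<\rho=S\}$ for $A\in\mathscr G(\tau)$. We may therefore replace $H$ by $\bar H$.

When $u\wedge\rho\in M$, define
$$\Phi(u)=\int_{(0,u\wedge\rho]}e^{-s}(dR(s)-\gamma\,ds)+\bar H1_{\{u\ge\rho\}}.$$
At other times let $\Phi$ be the right-continuous martingale $P[\Phi(\rho)\mid\mathscr F(u)]$. By condition 2, $\mathscr F$-martingales are $\mathscr G$-martingales, so in either filtration stopping outside $M$ amounts to continuing to $\rho$.

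For the same reason, the $\mathscr F$-envelope $Z$ of $\Phi$ is a strong $\mathscr G$-supermartingale, and it dominates the $\mathscr G$-envelope. At fixed times the reverse inequality holds because $\mathscr G$ has more stopping times. The two envelopes thus have the same right limits, and so they coincide. On $[\rho_i,\rho)$ the required process is $Z(u)-\int_{(0,u]}e^{-s}(dR(s)-\gamma\,ds)$.

For infinitely many children, keep the first $n$ prizes and take the supremum over $n$. □

On $M$ define $\Gamma(u)=\inf\{q\text{ rational}:W_q(u)=0\}$. Then (9) holds, even for random levels. If prizes increase to limits that satisfy (U), then $W_\gamma$ increases to the corresponding limit. By (9) and the section theorem, so does $\Gamma$, outside an evanescent set.

The next lemma plays the part of Proposition 10 of [12] and of the semicontinuity results of [1].

**LEMMA 4.** *Let $r\in\mathscr M$ and let $\gamma$ be a level at $r$.*

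(i) *If $\tau_n\ge r$ is a monotone sequence in $\mathscr M$ with limit $\tau$, and $\Gamma(\tau_n)\le\gamma$ for all $n$, then $\Gamma(\tau)\le\gamma$. Moreover, $X^c\le\gamma$ a.s. on $\{\tau_n<\tau=b^c<\infty\text{ for all }n\}$.*

(ii) *The infimum $\sigma_\gamma(r)=\inf\{u\ge r:\Gamma(u)\le\gamma\}$ is a.s. attained.*

PROOF. (i) Let $S\ge\tau$ belong to $\mathscr M$. In the decreasing case, $N_\gamma(\tau_n,S\vee\tau_n)\to N_\gamma(\tau,S)$. In the increasing case, $N_\gamma(\tau_n,S)$ tends to a limit $N'\ge N_\gamma(\tau,S)$. The approximating variables have nonpositive means, so $PN_\gamma(\tau,S)\le0$ in both cases, and $W_\gamma(\tau)=0$. For $S=\tau$ we have $N'\ge0\ge PN'$, and $N'\ge e^{-\tau}(X^c-\gamma)^+$ on the stated event.

(ii) The times $\tau\ge r$ in $\mathscr M$ with $\Gamma(\tau)\le\gamma$ include $\ell$ and are closed under minima. By (i) they include their essential infimum, which equals $\sigma_\gamma(r)$ by the section theorem. □

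### 3.2. Optimal stopping

**PROPOSITION 5.** *Let $\gamma$ be a level at $r\in\mathscr M$, and put $L(u)=\gamma\vee B(r,u]$. The supremum $W_\gamma(r)$ is attained. A time $S\ge r$ in $\mathscr M$ attains it if and only if, almost surely,*
$$\Gamma(u)\ge L(u)\ \text{ for }r\le u<S,\qquad\Gamma(S)\le L(S).\tag{17}$$

PROOF. Choose $S_n$ with $PN_\gamma(r,S_n)$ within $2^{-n}$ of the supremum. The payoffs at $S\wedge S'$ and $S\vee S'$ add up to those at $S$ and $S'$. Hence the shortfall of a minimum is at most the sum of the shortfalls. By right-continuity, $\inf_{i\ge n}S_i$ falls short by at most $2^{1-n}$. As there are no negative jumps, $\liminf S_n$ is optimal.

Let $S$ be optimal. By (16), $W_{L(S)}(S)=0$, which is the second part of (17). If the first part fails, the section theorem gives $\tau\in\mathscr M$, $r\le\tau\le S$, with $\Gamma(\tau)<L(\tau)$ on the nonnull event $\{\tau<S\}$. There $P_\tau N_{L(\tau)}(\tau,S)<0$, by (9) and (15). By (16), $\tau$ is better than $S$, a contradiction.

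Conversely, assume (17). Put $\rho_0=r$, and let $\rho_{i+1}$ be the minimum of $S$ and the first arrival of a finite prize after $\rho_i$. Take an optimal time from $\rho_i$ at level $L(\rho_i)-\delta$. It cannot precede $\rho_{i+1}$, since the index there would be at most $L(\rho_i)-\delta$, contrary to (17). By (15) it is $\delta$-optimal at level $L(\rho_i)$. Letting $\delta\downarrow0$ and iterating (16), we obtain
$$W_\gamma(r)\le P_r\big[N_\gamma(r,\rho_i)+W_{L(\rho_i)}(\rho_i)\big].$$
On $\{S<\infty\}$ we have $\rho_i=S$ eventually, and otherwise $\rho_i\to\infty$. So the first term tends to $N_\gamma(r,S)$ in $L^1$. If $S_i$ is optimal from $\rho_i$ at level $L(\rho_i)$, the mean of the second term is at most that of $N_\gamma(\rho_i,S_i)1_{\{\rho_i<S\}}$. These variables are uniformly integrable and tend to $0$. Thus $S$ is optimal. □

**LEMMA 6.** *Let $r\in\mathscr M$. As $\gamma\uparrow\infty$, $PW_\gamma(r)\to0$ and $\sigma_\gamma(r)\downarrow r$. As $\gamma\downarrow-\infty$, $\sigma_\gamma(r)\uparrow\ell$.*

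PROOF. For $\gamma>0$ and an optimal $S_\gamma$,
$$0\le PW_\gamma(r)\le P\Big[\int_{(r,S_\gamma]}e^{-u}|dR|+e^{-S_\gamma}B(r,S_\gamma]^+\Big]-\gamma P\big[e^{-r}-e^{-S_\gamma}\big].$$
The first expectation on the right is bounded. Hence $S_\gamma\to r$ in probability, and that expectation tends to $0$. With probability tending to one, no finite prize arrives in $(r,S_\gamma]$, and then $\sigma_\gamma(r)\le S_\gamma$ by (17).

By Lemma 4, $\tau=\lim_n\sigma_{-n}(r)$ has $W_\gamma(\tau)=0$ for all $\gamma$. But on $\{\tau<\ell\}$, $P_\tau N_\gamma(\tau,\ell)\to\infty$ as $\gamma\to-\infty$. So $\tau=\ell$. □

### 3.3. The fundamental identity

Put $\mu(u)=\inf_{s<u}\Gamma(s)$ and
$$X=\max\Big\{\mu(\theta),\ \sup_{c:\,b^c<\infty}X^c\wedge\mu(b^c)\Big\},\tag{18}$$
where the first entry is omitted if $\theta\ge\ell$. Note that $\mu(\theta)=\inf_{s\le\theta}\Gamma(s)$ a.s. on $\{\theta<\ell\}$.

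**PROPOSITION 7.** *For every level $\gamma$ at $0$,*
$$W_\gamma(0)=P_0(X-\gamma)^+.\tag{19}$$
*In particular $PX^+<\infty$.*

PROOF. By (15) it suffices to treat constant $\gamma$. Let $S$ be optimal. Almost surely,
$$\{X<\gamma\}\subset\{S<\theta,\ B(0,S]\le\gamma\}\subset\{X\le\gamma\}.$$
The first inclusion holds because $\mu(S)\ge\gamma$, by (17). The second holds because $\Gamma(S)\le\gamma$ on the middle event.

For $A\in\mathscr G(0)$, the function $F(\gamma)=P[W_\gamma(0);A]$ is convex. It is touched from below at $\gamma$ by the convex function $\gamma'\mapsto P[N_{\gamma'}(0,S);A]$, whose right derivative there is
$$-P(A)+P\big(A,\ S<\theta,\ B(0,S]\le\gamma\big).$$
Hence $F'(\gamma)=-P(A,X>\gamma)$ for almost every $\gamma$. Integrate, using $F(\infty)=0$ from Lemma 6. □

**COROLLARY 8.** *Let $O$ be $\mathscr G(0)$-measurable with values in $[-\infty,\infty)$. For $S\in\mathscr M$ put*
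$$L(u)=O\vee B(0,u],\qquad J(S)=\int_{(0,S]}e^{-u}dR+e^{-S}L(S).$$
*Then $P_0J(S)\le P_0(O\vee X)$. On any event of $\mathscr G(0)$ on which the right side is finite, equality holds a.s. if and only if (17) holds a.s., with $r=0$.*

PROOF. Where $O$ is finite, $J(S)=O+N_O(0,S)$, and Propositions 5 and 7 apply. Let $O=-\infty$. The inequality follows by comparison with the levels $-n$. If equality holds with finite values, then $L(S)$ is finite on $\{S<\infty\}$. The necessity argument of Proposition 5 now applies, since $J(S')-J(\rho)=N_{L(\rho)}(\rho,S')$ whenever $\rho\le S'$ and $L(\rho)$ is finite.

If (17) holds, then $S\wedge\sigma_{-n}(0)$ satisfies (17) at level $-n$, so its payoff at that level has conditional mean at least $P_0X$. These times increase to $S$, by Lemma 6. The payoffs have upper limit at most $J(S)$, and their positive parts are uniformly integrable. Fatou's lemma gives $P_0J(S)\ge P_0X$. □

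**PROPOSITION 9.** *For $S\in\mathscr M$ and real $\gamma$, with $\mu_\gamma=\mu\vee\gamma$,*
$$P_0\Big[R(S\wedge\theta)-\mu_\gamma(\theta)1_{\{\theta<S\}}+1_{\{S<\theta\}}\Big(\sup_{b^c\le S}\big(X^c-\mu_\gamma(b^c)\big)\Big)^+\Big]\le0.$$

PROOF. For $i\ge0$ let $\gamma_i=\gamma+i\delta$ and $\tau_i=S\wedge\sigma_{\gamma_i}(0)$, and put $\tau_{-1}=S$. By Lemma 6, the intervals $(\tau_i,\tau_{i-1}]$ partition $(0,S]$. By Lemma 4(ii), $\gamma_i-\delta\le\mu_\gamma\le\gamma_i$ on the $i$th interval, and $P_0N_{\gamma_i}(\tau_i,\tau_{i-1})\le0$. Moreover,
$$\sum_iN_{\gamma_i}(\tau_i,\tau_{i-1})\ge\int_{(0,S]}e^{-u}(dR-\mu_\gamma\,du)+e^{-S}\Big(\sup_{b^c\le S}\big(X^c-\mu_\gamma(b^c)\big)\Big)^+-2\delta.$$
The partial sums have an integrable lower bound, since $P\int_0^\ell e^{-u}\mu(u)^+du\le PX^+$. Apply Fatou's lemma and let $\delta\downarrow0$. The result is the assertion with $\theta$ integrated out. □

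## 4. Index strategies

We return to the original measure $P$. Call $(\Gamma^k)$ a *solution* if the prizes (7) satisfy (U) for each arm and $\Gamma^k$ is the corresponding index. Fix a solution. Sorting the marks in (7) by family shows that $X^k$ is a.s. the variable (18) of arm $k$. In particular $Pe^{-h^k}(X^k)^+<\infty$.

### 4.1. The index-priority strategy

**PROPOSITION 10.** *Formula (11) defines an index strategy.*

PROOF. *The relation $\prec$ is a total order.* Any two distinct sites are related in exactly one direction, so we must exclude cycles of three sites. There is none if one site is $\le$ the other two. Otherwise, delete the common part of the three sets $\bar\pi(\cdot)$. Rank each remainder by its infimum of $\Gamma$, and then by the priority of the arm on which it begins. Sites whose remainders begin on different arms are ordered strictly by rank. If the remainders of $x$ and $y$ begin on the same arm and $x\prec y$, the rank of $x$ is at least that of $y$. The three remainders do not all begin on one arm, so a cycle is impossible.

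*$\hat T$ is a strategy.* The order is jointly measurable, by completeness. Let $F_n$ be the set of sites of height below $n$, and put $\eta_n(x)=\lambda\{y\in F_n:y\prec x\}$. By symmetry,
$$\int_{F_n}\eta_n^p\,d\lambda=\frac{\lambda(F_n)^{p+1}}{p+1},\qquad p=0,1,\dots,$$
so $\eta_n$ maps $\lambda|_{F_n}$ to Lebesgue measure on $[0,\lambda(F_n)]$. A site outside $F_n$ has a past of mass $n$ in $F_n$. Thus $\{\eta\le t\}=F_n\cap\{\eta_n\le t\}$ for $t<n$. Taking $n$ large gives $\lambda\{\eta\le t\}=t$, which is (1).

Property (3) holds because $\prec$ extends $<$. On a gap $(u_1,u_2)$ of $M^k$ the index is infinite and there are no births. Its sites therefore compare alike with any other site, and $\eta(k,u)-u$ is constant there. This gives (4).

For (2), fix $k$ and $u>0$, and repeat construction (11) after deleting the sites $\ge(k,u)$, if any. The result $T'(t)$ is $\mathscr G^k(u)$-measurable, by condition 1. Every deleted site follows every $(k,q)$ with $q<u$. Hence the events $\{\hat T^k(t)<u\}$ and $\{T'^k(t)<u\}$ coincide, and on them $\hat T(t)=T'(t)$. Let $u\downarrow s_k$.

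*$\hat T$ satisfies (10).* The measure $d\hat T^j$ is the image of Lebesgue measure under $\eta(j,\cdot)$. By Fubini's theorem, it suffices to fix $x=(j,u)$ and check (10) a.s. at $t=\eta(x)$, on the event that $x$ is a site and $t<\infty$. The set $\{y\prec x\}$ is contained in $\{\eta\le t\}$ and has the same mass. So $\hat T^k(t)=\lambda\{(k,s):(k,s)\prec x\}$ for all $k$.

Let $y$ be a current site on an arm $k\ne j$. Put $r=b^c\wedge\ell^k$ if $j\in D^c$ for a child $c$ of $k$, and $r=0$ otherwise. Then $a=g(y,x)=g((k,r),x)$ is $\mathscr G^k(r)$-measurable. The sites of $\pi(y)\setminus\bar\pi(x)$ precede $x$, so $\Gamma\ge a$ on $[x,y]\setminus\{y\}$. It remains to show that $\Gamma(y)\le a$, and we may assume $a<\infty$.

If the branch of $y$ wins ties, then $\hat T^k(t)=\inf\{s\ge r:\Gamma^k(s)<a\}$, and $a$ is finite because $y$ is a site. This time is the decreasing limit of $\sigma^k_{a-1/n}(r)$, and Lemma 4 applies.

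If the branch of $y$ loses ties, a site $w$ on it precedes $x$ exactly when $g(x,w)>a$. Take levels $a_n$ decreasing strictly to $a$, as functions of $a$. Let $a'\ge a$ be the infimum of $\Gamma$ over $\pi(k,r)\setminus\bar\pi(x)$, with $\inf\varnothing=\infty$.

If $a'>a$, then $\hat T^k(t)$ is the increasing limit of $\sigma^k_{a_n}(r)$. Lemma 4 gives $\Gamma(y)\le a_n$ for every $n$.

If $a'=a$, then $j\notin D^k$ and $y=(k,0)$. Along the parent $i$ of $k$, the running infimum on the branch stays above $a$ and tends to $a$ at $b^k$. Define $r^i$ for $i$ as $r$ was for $k$; then $a=g((i,r^i),x)$. The times $\sigma^i_{a_n}(r^i)$ are smaller than $b^k$ and increase to it. By Lemma 4(i), $X^k\le a$ a.s. on the event that they do so. This event and $a$ are determined by arms outside $D^k$, so they are $\mathscr G^k(0)$-measurable. By (19), $W^k_{a_n}(0)=0$ there, and again $\Gamma(y)\le a_n$ for every $n$. □

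### 4.2. The loss of a strategy

Fix a strategy $T$, and let $\kappa=\inf\{t:T^j(t)>\theta^j\text{ for some }j\}$. Given the original $\sigma$-field, the passage times of the different arms are independent, with survival functions $e^{-T^j(t)}$. By (1), the conditional probability that $\kappa\in dt$ and that $k$ alone attains the infimum is
$$e^{-t}\,dT^k(t).\tag{20}$$
These measures have total mass one. So a unique mark $Y$ is reached at $\kappa$, and
$$v(T)=P\sum_kR^k[T^k(\kappa)].$$
The middle term of (13) is $P\underline\Gamma(Y)$. Also by (20), $T$ is an index strategy if and only if almost surely
$$\Gamma(y)=\min_{[Y,y]}\Gamma\quad\text{for every }y\ne Y\text{ current at }\kappa.\tag{21}$$

Let $I^k$ indicate that $Y$ lies in the family of $k$, and let $A^k$ be the event that $k$ is born by time $\kappa$. By (2), $T(t)1_{\{T^k(t)\le u\}}$ is $\mathscr G^k(u)$-measurable. Hence $T$ stopped at the birth of $k$ is $\mathscr G^k(0)$-measurable, and $A^k\in\tilde{\mathscr G}^k(0)$.

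Define $\kappa^k$ like $\kappa$ but with $j\ne k$, and put $S^k=T^k(\kappa^k)$. Its conditional survival function is $e^{-(t-T^k(t))}$. Thus $S^k=\infty$ a.s. on $\{\kappa^k=\infty\}$, and $S^k\in M^k$ a.s., by (4). Up to a null set,
$$\{S^k<u\}=\bigcup_{t\text{ rational}}\ \bigcup_{j\ne k}\{T^k(t)<u,\ T^j(t)>\theta^j\},$$
which belongs to $\tilde{\mathscr G}^k(u)$ by (3). So $S^k\in\mathscr M^k$. Almost surely $T^k(\kappa)=S^k\wedge\theta^k$, and $Y$ lies on arm $k$ exactly when $\theta^k<S^k$. Finally, $I^c=1$ implies $b^c\le S^k<\theta^k$.

If $I^k=1$, then $\pi(k,0)$ carries no mark. Given the arms and the marks of $D^k$, this has probability $e^{-h^k}$, so $PI^k(X^k)^+<\infty$. Now
$$q\vee\gamma-(q\wedge\mu)\vee\gamma=(q-\mu\vee\gamma)^+.$$
Hence Proposition 9 gives, for any random variables $Q^c\le X^c$,
$$\begin{aligned}&P\Big[R^k[T^k(\kappa)]+\sum_cI^c(Q^c\vee\gamma)\Big]\\&\qquad\le P\Big[(\mu^k(\theta^k)\vee\gamma)1_{\{\theta^k<S^k\}}+\sum_cI^c\big((Q^c\wedge\mu^k(b^c))\vee\gamma\big)\Big]\le PI^k(X^k\vee\gamma).\end{aligned}\tag{22}$$

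Fix subforests $E_n\uparrow D$. Let $\partial E$ be the set of arms outside $E$ that are initial or have their parent in $E$. Put $X^*=\sup_{k\in D_0}X^k$, the supremum of $\underline\Gamma$ over all marks. Call the solution *proper* if
$$P(X^*)^+<\infty\quad\text{and}\quad P\sum_{j\in\partial E_n}I^j(X^j)^+\to0\ \text{ for every strategy.}\tag{23}$$

On $\{I^k=1\}$, let $G^k=g((k,0),Y)$. There also let $\hat X^k$ equal $\mu^k(\theta^k)$ if $Y$ lies on $k$, and $X^c\wedge\mu^k(b^c)$ if $I^c=1$. Then $\underline\Gamma(Y)\le G^k\le\hat X^k\le X^k$. Set
$$\Delta^k=R^k[T^k(\kappa)]+\sum_cI^cX^c-I^kX^k.$$

**PROPOSITION 11.** *For a proper solution, $\underline\Gamma(Y)$ and the $\Delta^k$ are integrable, and*
$$v(T)\le P\underline\Gamma(Y)\le PX^*,\qquad P\Delta^k\le PI^k(\hat X^k-X^k)\le0,\tag{24}$$
$$PX^*-v(T)=P\Big[X^*-\sum_{k\in D_0}I^kX^k\Big]+\sum_{k\in D}(-P\Delta^k).\tag{25}$$

PROOF. Take $Q^c=G^c$ on $\{I^c=1\}$ in (22). The middle term becomes $PI^k(G^k\vee\gamma)$. Summing over $E_n$,
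$$P\sum_{k\in E_n}R^k[T^k(\kappa)]+P\sum_{j\in\partial E_n}I^j(G^j\vee\gamma)\le P[\underline\Gamma(Y)\vee\gamma].$$
The second term is at least $\gamma$ times the probability that $Y$ lies outside $E_n$, which tends to $0$. Let $n\to\infty$ and then $\gamma\to-\infty$. Since $\underline\Gamma(Y)\le X^*$, this proves the first part of (24) and the integrability of $\underline\Gamma(Y)$.

With this integrable lower bound, we may take $Q^c=X^c$ in (22) and let $\gamma\to-\infty$. That gives the assertions about $\Delta^k$. Finally,
$$\sum_{k\in E_n}\Delta^k=\sum_{k\in E_n}R^k[T^k(\kappa)]+\sum_{j\in\partial E_n}I^jX^j-\sum_{k\in D_0}I^kX^k.$$
The sum over $\partial E_n$ tends to $0$ in $L^1$, by (23) and the same lower bound. This proves (25). □

### 4.3. When the loss vanishes

Say that $Y$ is *best from* a position $z$ if $g(z,Y)\ge g(z,m)$ for all marks $m$. On $A^k$ define
$$O^k=\sup\{g((k,0),m):m\text{ a mark outside }D^k\},\qquad L^k(u)=O^k\vee B^k(0,u],$$
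$$\Pi^k=(1-I^k)O^k+\sum_cI^cX^c.$$
The variable $O^k$ is $\tilde{\mathscr G}^k(0)$-measurable. For $u\le T^k(\kappa)$,
$$L^k(u)=\sup\{g((k,u),m):\ m\text{ a mark with }(k,u)\notin\bar\pi(m)\}.\tag{26}$$
On $\{\theta^k<S^k\}$ we have $\Pi^k=0$, while
$$g((k,S^k),Y)\le\Pi^k\le L^k(S^k)\quad\text{on }\{S^k<\theta^k\}.\tag{27}$$

**LEMMA 12.** *Let the solution be proper, and suppose that $Y$ is best from $(k,0)$ a.s. on $A^k$. Then $P\Delta^k=0$ if and only if, a.s. on $A^k$,*

(a) *$S^k$ satisfies (17) with $r=0$ and $L=L^k$, and*

(b) *$\Pi^k=L^k(S^k)$ when $S^k<\theta^k$.*

PROOF. Off $A^k$, $\Delta^k=0$. On $A^k$ the hypothesis gives
$$I^kX^k+(1-I^k)O^k=O^k\vee X^k=g((k,0),Y).$$
This quantity is at least $\underline\Gamma(Y)$. It is finite by Lemma 6, since the path in question contains an interval $[r,\theta^j]$ of the arm of $Y$, where $r<\theta^j$ is $0$ or a birth time. In the notation of Corollary 8 for arm $k$, it follows that $P_0(O^k\vee X^k)$ is finite on $A^k$, and there
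$$P_0\Delta^k=\big\{P_0J(S^k)-P_0(O^k\vee X^k)\big\}+P_0\big[(\Pi^k-L^k(S^k))1_{\{S^k<\theta^k\}}\big].$$
Both terms are nonpositive. They vanish exactly under (a) and (b), respectively. □

**PROPOSITION 13.** *For a proper solution, $v(T)=PX^*$ if and only if $T$ is an index strategy.*

PROOF. *Sufficiency.* Let $T$ be an index strategy. We first show that $Y$ is best from every position $z$ reached by time $\kappa$. Given a mark $m$, take $y\le m$ current at $\kappa$. Then $g(z,m)\le g(z,y)\le\Gamma(y)$, which settles the case $y=Y$. Otherwise each $w\in\bar\pi(Y)\setminus\pi(z)$ lies in $\bar\pi(y)\setminus\pi(z)$ or in $[Y,y]$. By (21), $\Gamma(w)\ge g(z,m)$ in either case.

In particular $\underline\Gamma(Y)=X^*$, so the first term in (25) vanishes. Now work on $A^k$. If $S^k<\theta^k$, then (26) and the preceding paragraph, with $z=(k,S^k)$, force equality throughout (27). This is (b). If also $S^k<\ell^k$, then $z$ is current, and (21) gives $\Gamma(z)\le g(z,Y)=L^k(S^k)$.

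Next let $w=(k,u)$ with $u<T^k(\kappa)$, and let $m$ be a mark with $w\notin\bar\pi(m)$. Choose $t<\kappa$ with $T^k(t)>u$ at which (10) holds for $k$. Take $y\le m$ current at $t$. Then $y\notin\pi(w)$ and $w\in\bar\pi(x^k(t))\setminus\bar\pi(y)$, so
$$g(w,m)\le\Gamma(y)\le\Gamma(w).$$
By (26), $L^k(u)\le\Gamma^k(u)$.

We have verified the inequalities of (17) at all times before $\theta^k$. As $\theta^k$ is unbounded and independent of $\tilde{\mathscr G}^k(\infty)$, (a) follows. By Lemma 12, every term in (25) vanishes.

*Necessity.* Suppose $v(T)=PX^*$. The terms of (25) are nonnegative, so all vanish. By (24), $\hat X^k=X^k$ on $\{I^k=1\}$. Working from the arm of $Y$ back through its ancestors, we get
$$X^k=g((k,0),Y)\quad\text{on }\{I^k=1\}.\tag{28}$$
The first term of (25) then gives $\underline\Gamma(Y)=X^*$. So $Y$ is best from $(k,0)$ for each initial $k$.

Assume inductively that $Y$ is best from $(k,0)$ on $A^k$. Lemma 12 gives (a) and (b). The first inequality in (27) is an equality, by the inductive hypothesis if $I^k=0$ and by (28) if some $I^c=1$. Hence
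$$g((k,S^k),Y)=L^k(S^k)\quad\text{on }A^k\cap\{S^k<\theta^k\}.\tag{29}$$
For $u\le T^k(\kappa)$ put $\bar g(u)=\sup_mg((k,u),m)$, the supremum being over all marks. This function is nondecreasing, and $\bar g(u)\le L^k(u)\vee\Gamma^k(u)$ by (26).

Take $w\in\bar\pi(Y)\setminus\pi(k,u)$. If $w=(k,u')$, then $u\le u'<S^k$, and (a) gives $\bar g(u)\le\bar g(u')\le\Gamma(w)$. Otherwise $S^k<\theta^k$, and (a) and (29) give
$$\bar g(u)\le\bar g(S^k)\le L^k(S^k)=g((k,S^k),Y)\le\Gamma(w).$$
So $Y$ is best from $(k,u)$. Since $\pi(c,0)=\pi(k,b^c)$, the hypothesis passes to the children. Thus (a) and (29) hold for all arms.

Finally, let $y=(j,S^j)\ne Y$ be current at $\kappa$. By (a) and (29), $\Gamma(y)\le g(y,Y)$, which covers the part of $[Y,y]$ in $\bar\pi(Y)$. For $w=(k,u)\in\pi(y)\setminus\bar\pi(Y)$, (a) and (26) give
$$\Gamma(w)\ge L^k(u)\ge g(w,Y)=g(y,Y)\ge\Gamma(y).$$
This proves (21). □

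## 5. Proof of Theorems 1 and 2

*Step 1: both theorems hold for any proper solution.* By Propositions 10, 11 and 13, $V=PX^*$, and the optimal strategies are exactly the index strategies. Theorem 2 follows from (24).

For an index strategy $V=P\underline\Gamma(Y)$, and by (21), $Y$ maximizes $\underline\Gamma$ among the sites current at $\kappa$. With (20), this gives the first formula in (12). The set $\{\underline\Gamma>\gamma\}$ meets each arm in an initial interval. Given the arms, the event $\{X^*\le\gamma\}$ therefore has probability $\exp(-\lambda\{\underline\Gamma>\gamma\})$. This gives the second formula.

It remains to show that the indices of Section 2.3 form a proper solution.

*Step 2: finite $D$.* Start from the childless arms. If $Pe^{-h^c}(X^c)^+<\infty$ for the children of $k$, then (U) holds for $k$, because
$$e^{-S}B^k(0,S]^+\le\sum_ce^{-b^c}(X^c)^+.$$
Section 3 supplies $\Gamma^k$ and shows that $Pe^{-h^k}(X^k)^+<\infty$. The resulting solution is proper, as $\partial D$ is empty.

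*Step 3: uniform bounds.* Let $\Gamma^k_n$ and $X^k_n$ be the indices and prizes when only the arms of $E_n$ are kept, with $X^k_n=-\infty$ for $k\notin E_n$. By recursion they increase with $n$. Denote their limits by $\Gamma^k$ and $X^k$.

For a subforest $E\subset E_n$, let $X^k_{E,n}$ and $B^k_{E,n}$ be the corresponding quantities when the rewards of the arms in $E$ are set to zero. Then $X^k_{E,n}=X^k_n$ for $k\notin E$. Add an idle arm, whose prize is $0$, and apply Steps 1 and 2 to this finite bandit. Its index-priority strategy, extended by zero, is among the strategies defining $\varepsilon(E)$, since it is $\mathscr G^j(0)$-measurable for each omitted arm $j$. Therefore
$$P\sup_{k\in D_0}(X^k_{E,n})^+\le\varepsilon(E).\tag{30}$$
For $k\in E$ and $S\in\mathscr M^k$, (19) with $\gamma=0$ gives
$$Pe^{-h^k-S}B^k_{E,n}(0,S]^+\le Pe^{-h^k}(X^k_{E,n})^+.$$
Taking $S=b^c\wedge\ell^k$ along a line of descent, and starting from (30), we see that $Pe^{-h^j}(X^j_{E,n})^+\le\varepsilon(E)$ for all $j\in E\cup\partial E$. Let $n\to\infty$. Every arm lies in some $\partial E$, so $Pe^{-h^j}(X^j)^+<\infty$ for all $j$. Also, for $k\in E$ and $S\in\mathscr M^k$,
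$$Pe^{-h^k}K_E(S)\le\varepsilon(E),\qquad K_E(u)=e^{-u}\big(\sup\{X^c:c\notin E,\ b^c\le u\}\big)^+.\tag{31}$$

The finitely many children in $E$ contribute to $e^{-u}B^k(0,u]^+$ a process that tends to $0$ and has an integrable bound under $e^{-h^k}P$. Since $\varepsilon(E)$ can be made arbitrarily small, (31) gives the uniform integrability in (U). The first time $K_E$ exceeds $\delta>0$ is a birth time, so (31) also gives
$$P\big[e^{-h^k};\ \sup_uK_E(u)>\delta\big]\le\varepsilon(E)/\delta.$$
The rest of (U) follows.

*Step 4: the limit is a solution.* By the monotone convergence noted after Lemma 3, $\Gamma^k$ is the index for the limiting prizes $X^c$. Let $\check X^k$ be the associated variable (18). Clearly $\check X^k\ge X^k$. By (19) and monotone convergence, for every real $\gamma$,
$$P_0(\check X^k-\gamma)^+=W^k_\gamma(0)=\lim_nP_0(X^k_n-\gamma)^+=P_0(X^k-\gamma)^+<\infty.$$
Hence $\check X^k=X^k$. Iterating (18) along the path to a mark shows that $X^k$ is at least the right side of (7). The reverse inequality holds for each $X^k_n$, because $\Gamma_n\le\Gamma$. So (7) holds.

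*Step 5: the solution is proper.* Taking $E=\varnothing$ in (30) gives $P(X^*)^+<\infty$. Steps 3 and 4 also apply to the bandit with zero rewards on $E$, and produce a solution with prizes $X^k_E=\lim_nX^k_{E,n}$. Apply (22) to that solution, with $\gamma=0$ and $Q^c=X^c_E$, and sum over $k\in E$. By (30),
$$P\sum_{j\in\partial E}I^j(X^j)^+\le P\sum_{k\in D_0}I^k(X^k_E)^+\le\varepsilon(E).$$
Since $\varepsilon(E_n)\to0$, (23) holds. □

## 6. Branching Brownian bandits

We prove (14), with general $\beta$. The model is a case of the basic example of Section 2.1. Yule processes do not explode and $f$ is bounded, so conditions 1–4 hold. The function $\phi$ is bounded, strictly increasing and $C^1$, and $\phi-\alpha\phi'=f$. Define prizes by (7) from the candidate $\Gamma^k=\phi(\xi^k)$.

For $y>0$, let $p(y)$ be the probability that a family started at $y$, with each line of descent cut upon reaching $0$, carries no mark. Put $p(y)=1$ for $y\le0$. The prize of an arm born at $x$ then satisfies $P(X\le\phi(z))=p(x-z)$. With $\tau_0$ the hitting time of $0$, conditioning on the first birth or mark gives
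$$p(y)=P_y\Big[e^{-(\beta+\nu)\tau_0}+\int_0^{\tau_0}\nu e^{-(\beta+\nu)u}p(\xi(u))^2\,du\Big].$$
Also $p(y)\le P_ye^{-\beta\tau_0}$. Hence, on $[0,\infty)$,
$$\tfrac12\sigma^2p''=(\beta+\nu)p-\nu p^2,\qquad p(0)=1,\quad p(\infty)=0.\tag{32}$$
There $p$ is convex, so $p'(\infty)=0$. Multiplying (32) by $p'$ and integrating gives $\frac14\sigma^2p'(0+)^2=\beta/2+\nu/6$. That is,
$$-\tfrac12\sigma^2p'(0+)=\beta\alpha.\tag{33}$$

For an arm born at $x$, put
$$U(x,a)=P[\phi(a)\vee X]=\phi(a)+\int_a^{x\vee a}\phi'(z)\big(1-p(x-z)\big)\,dz.$$
As a function of $x$, $U$ is $C^1$, with bounded second derivative off $x=a$. A birth at $x$ raises the level $\phi(a)$ to $\phi(a)\vee X^c$. The mean $\bar U$ of $U$ after this jump is given by the same integral formula with $p^2$ in place of $p$. By (32) and (33),
$$\tfrac12\sigma^2U_{xx}+\nu(\bar U-U)-\beta U+\beta f=\begin{cases}\beta(\alpha\phi'-\phi+f)(x)=0,&x>a,\\ \beta(f(x)-\phi(a))<0,&x<a.\end{cases}$$

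Start at a finite stopping time $\tau$, and define $a(u)$ by $\phi(a(u))=\phi(a)\vee B(\tau,u]$. By Itô's formula,
$$\int_\tau^u\beta e^{-\beta s}f(\xi(s))\,ds+e^{-\beta u}U(\xi(u),a(u))$$
is a bounded supermartingale, and a martingale until $\xi(u)\le a(u)$. Moreover $U(x,a)\ge\phi(a)$, with equality exactly when $x\le a$. Optional stopping yields
$$\beta e^{\beta\tau}W_{\phi(a)}(\tau)=U(\xi(\tau),a)-\phi(a),$$
which vanishes exactly when $\xi(\tau)\le a$. So the candidate is a solution. It is bounded, hence proper.

By recursion it dominates the indices of every subforest, and thus the index of Section 2.3. Apply Step 1 of Section 5 to the family of $k$, regarded as a bandit in its own right. The two solutions give prizes $X^k$ that are ordered and have the same mean, namely $\beta$ times the value of that bandit. The prizes therefore coincide, and so do the indices. This proves (14). □
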